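# Understanding over-smoothing and over-sharpening via one energy inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph convolution with a residual connection and symmetric weights has two typical behaviours at large depth. The features align either with the lowest graph frequency (over-smoothing) or with the highest one (over-sharpening). The main theorem of Di Giovanni et al. (2023) decides between the two and identifies the leading term. Their proof, like the later argument of Liao et al. (2026), solves the dynamics in an eigenbasis and then ranks the growth rates of the modes. We give a proof that needs neither step. By Cauchy–Schwarz, the Rayleigh quotient of a layer is bounded by an affine function of the normalized Dirichlet energy, and the theorem follows by testing this bound on a single signal. The same few lines cover both regimes, repeated eigenvalues, and exactly those step sizes for which the conclusion is true. In particular, they supply a step-size hypothesis missing from the over-smoothing half of the original statement. The time-continuous theorem follows as a consequence.

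## 1 Introduction

Graph convolutions update node features by mixing the channels with a weight matrix and aggregating over neighbours (Kipf & Welling, 2017). Stacking many such layers can leave only the lowest graph frequency, a phenomenon called *over-smoothing* (Oono & Suzuki, 2020; Cai & Wang, 2020). Di Giovanni et al. (2023, Theorem 5.1) showed that a residual connection also permits the opposite outcome. If the weights have a sufficiently negative eigenvalue, then the highest frequency prevails, which they call *over-sharpening*.

With $n$ nodes and $d$ channels, the existing proofs write the features as a sum of $nd$ modes and search for the fastest one. Yet the hypotheses only involve the extreme eigenvalues of the Laplacian and of the weights. This suggests a first question:

> **Q.1** Can the dominant behaviour be read from the Dirichlet energy, without solving the dynamics?

The original proof treats over-sharpening in detail and leaves over-smoothing as an adaptation, stated with no restriction on the step size. We therefore also ask:

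> **Q.2** Does one argument give both regimes, for every step size at which they hold?

**Contributions and outline.** We answer both questions positively.

- In Section 4 we bound the Rayleigh quotient of a layer in terms of the Dirichlet energy (Proposition 4.1).
- In Section 5 we deduce the main theorem of Di Giovanni et al., with no assumption on multiplicities (Theorem 5.1). We also show that its step-size hypothesis cannot be weakened (Proposition 5.3).
- In Section 6 we derive their time-continuous theorem from the discrete one.

The complete proof of the main theorem is in Appendix A.

## 2 Residual graph convolutions and their energy

**Notations and conventions.** Throughout, $\mathsf G=(\mathsf V,\mathsf E)$ is a connected, simple, undirected graph with $n\ge2$ nodes and $|\mathsf E|$ edges. It has adjacency matrix $\mathbf A$ and degree matrix $\mathbf D=\operatorname{diag}(d_i)$. We set $\mathsf A=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and $\boldsymbol\Delta=\mathbf I-\mathsf A$. The eigenvalues of $\boldsymbol\Delta$, or *frequencies*, satisfy

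$$0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1},\qquad b:=\lambda_{n-1}-1\in(0,1],$$

and its orthonormal eigenvectors $\boldsymbol\phi_\ell$ can be chosen with $\boldsymbol\phi_0(i)=\sqrt{d_i/(2|\mathsf E|)}$ (Chung, 1997, Chapter 1).

A *signal* is a matrix $\mathbf F\in\mathbb R^{n\times d}$, whose $i$-th row is the feature $\mathbf f_i$ of node $i$. Signals carry the inner product $\langle\mathbf F,\mathbf F'\rangle=\operatorname{trace}(\mathbf F^\top\mathbf F')$ and its norm $\|\cdot\|$. The operator norm of a matrix is written $\|\cdot\|_2$.

We use two textbook facts (Horn & Johnson, 2013). A positive semidefinite matrix has a symmetric square root. The norm of a self-adjoint map on a nonzero Euclidean space is the largest modulus of its eigenvalues.

**The layer.** Let $\mathbf W\in\mathbb R^{d\times d}$ be symmetric, with eigenvalues $\mu_0\le\dots\le\mu_{d-1}$ and orthonormal eigenvectors $\boldsymbol\psi_r$. For a step size $\tau>0$, the features evolve by

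$$\mathbf F(t+\tau)=\mathcal T\mathbf F(t),\qquad \mathcal T\mathbf F:=\mathbf F+\tau\mathsf A\mathbf F\mathbf W. \tag{1}$$

The map $\mathcal T$ is self-adjoint because $\mathsf A$ and $\mathbf W$ are symmetric.

**The Dirichlet energy.** We write $\mathcal E^{\rm Dir}(\mathbf F)=\langle\mathbf F,\boldsymbol\Delta\mathbf F\rangle$. Following Di Giovanni et al., a dynamics is *low-frequency-dominant* (LFD) if $\mathcal E^{\rm Dir}(\mathbf F(t))/\|\mathbf F(t)\|^2\to0$. It is *high-frequency-dominant* (HFD) if this quotient tends to $\lambda_{n-1}$.

## 3 Modes and energies: overview of related work

**Understanding the dynamics via its modes.** Di Giovanni et al. (2023, Appendix C.1) vectorize (1) and solve it in the eigenbasis of $\mathbf W\otimes\mathsf A$. They compare the $nd$ multipliers by cases, according to the sign of $\mu_r$ and the size of $\tau|\mu_0|$. They then control the runner-up with estimates taken from their time-continuous proof.

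Maskey et al. (2023) extend the spectral approach to fractional Laplacians and directed graphs. Chen et al. (2025) express over-smoothing rates through one growth rate per frequency. Roth (2024) simplifies the theory of layers $\mathbf F\mapsto\mathsf A\mathbf F\mathbf W$ by viewing them as power iteration. For those layers the dominant eigenvalue is a product of two dominant eigenvalues, so the competition created by the residual term does not arise.

**Understanding the dynamics via endpoint frequencies.** The closest work is Liao et al. (2026, Section 3.1), whose model on simplicial complexes is more general than (1). They decouple the flow into one $d\times d$ system per Laplacian eigenvector, diagonalize each system, and write down the solution. Convexity in the frequency then places the largest and the smallest growth rates at endpoint frequencies. A further step transfers the result from the flow to its Euler discretization.

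The principle that only endpoint frequencies compete is therefore already in their work. So are the sharp step-size condition, which specializes to (5) below, and the sign alternation beyond it. Reductions to endpoints are also classical in robust control (Wang, 1991).

**The general strategy.** We express the endpoint principle as one inequality for the layer itself, valid for *every* signal. Since no signal has to be decomposed into frequencies, the decoupling, the eigenbases and the solution formula all disappear. Since the inequality bounds a modulus, it controls positive and negative multipliers together, and no passage through continuous time is needed.

| | Di Giovanni et al. | Liao et al. | This work |
|---|---|---|---|
| Change of basis | Kronecker eigenbasis | Laplacian eigenbasis, then one per block | none |
| Solution formula | sum over all modes | sum over all modes | none |
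| Dominant term | case analysis and spectral gaps | endpoint formulas for top and bottom rates | one inequality, one signal |
| Continuous time | estimates reused | proved first, then transferred | not used |

Two further ingredients come from the early work on over-smoothing. Bounding a layer on the complement of an invariant subspace follows Oono & Suzuki (2020). Pulling the norm of the weights out of a Dirichlet energy follows Cai & Wang (2020).

## 4 A layer as a mixture: understanding growth via the Dirichlet energy

On signals of the lowest and of the highest frequency, $\mathcal T$ acts as right multiplication by

$$\mathbf L:=\mathbf I+\tau\mathbf W\qquad\text{and}\qquad\mathbf H:=\mathbf I-\tau b\mathbf W,$$

respectively. Put $\mathbf S:=\boldsymbol\Delta/\lambda_{n-1}$, so that $\mathbf S$ and $\mathbf I-\mathbf S$ are positive semidefinite. Since $\mathcal T\mathbf F=\mathbf F\mathbf L-\tau\boldsymbol\Delta\mathbf F\mathbf W$ and $\mathbf L-\mathbf H=\tau\lambda_{n-1}\mathbf W$, every signal satisfies

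$$\mathcal T\mathbf F=\underbrace{(\mathbf I-\mathbf S)\,\mathbf F\,\mathbf L}_{\text{low-pass}}+\underbrace{\mathbf S\,\mathbf F\,\mathbf H}_{\text{high-pass}}. \tag{2}$$

Pairing (2) with $\mathbf F$ and applying Cauchy–Schwarz to each term gives the following bound.

**Proposition 4.1.** *Let $\|\mathbf F\|=1$ and $s:=\mathcal E^{\rm Dir}(\mathbf F)/\lambda_{n-1}\in[0,1]$. Then*

$$|\langle\mathbf F,\mathcal T\mathbf F\rangle|\le(1-s)\,\|\mathbf L\|_2+s\,\|\mathbf H\|_2. \tag{3}$$

*Moreover, $s=0$ implies $\boldsymbol\Delta\mathbf F=\mathbf 0$, and $s=1$ implies $\boldsymbol\Delta\mathbf F=\lambda_{n-1}\mathbf F$.*

**Why only two regimes?** The right-hand side of (3) averages two numbers, with weights set by the Dirichlet energy. When the numbers differ, the average reaches the larger one only at $s=0$ or only at $s=1$. A signal of fastest growth must therefore have minimal or maximal energy.

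## 5 The limit of many layers

### 5.1 Over-sharpening and over-smoothing in one statement

We attach a frequency $\lambda_*$ and a weight eigenvalue $\mu_*$ to each regime:

$$\begin{aligned}
&\text{(High)}&&\mu_{d-1}<b|\mu_0|, &&(\lambda_*,\mu_*):=(\lambda_{n-1},\mu_0),\\
&\text{(Low)}&&\mu_{d-1}>b|\mu_0|, &&(\lambda_*,\mu_*):=(0,\mu_{d-1}).
\end{aligned}$$

Under (High) we have $\mu_0\le\mu_{d-1}<|\mu_0|$, so $\mu_0<0$. Hence, in both regimes,

$$\rho:=(1-\lambda_*)\mu_*=\max\{\mu_{d-1},\,b|\mu_0|\}>0. \tag{4}$$

We set $\gamma:=1+\tau\rho$ and consider the step-size condition

$$1+\tau\mu_0>-\gamma. \tag{5}$$

Finally, let $\Pi$ be the orthogonal projection onto the nonzero, proper subspace

$$\mathcal M:=\{\mathbf F:\ \boldsymbol\Delta\mathbf F=\lambda_*\mathbf F,\ \ \mathbf F\mathbf W=\mu_*\mathbf F\}.$$

**Theorem 5.1.** *Assume (High) or (Low), together with (5). There is $\delta\in[0,1)$ such that, for every input $\mathbf F(0)$ and every $m\ge1$,*

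$$\big\|\gamma^{-m}\mathbf F(m\tau)-\Pi\mathbf F(0)\big\|\le\delta^m\|\mathbf F(0)\|. \tag{6}$$

*In particular, suppose that $\lambda_*$ and $\mu_*$ are simple, and put $c_{r,\ell}:=\boldsymbol\phi_\ell^\top\mathbf F(0)\boldsymbol\psi_r$. Under (High), every node $i$ satisfies*

$$\mathbf f_i(m\tau)=\big(1+\tau|\mu_0|(\lambda_{n-1}-1)\big)^m\Big(c_{0,n-1}\,\boldsymbol\phi_{n-1}(i)\,\boldsymbol\psi_0+\mathcal O(\delta^m)\Big), \tag{7}$$

*while under (Low),*

$$\mathbf f_i(m\tau)=(1+\tau\mu_{d-1})^m\Big(c_{d-1,0}\sqrt{\tfrac{d_i}{2|\mathsf E|}}\;\boldsymbol\psi_{d-1}+\mathcal O(\delta^m)\Big). \tag{8}$$

Equations (7) and (8) are the two conclusions of Di Giovanni et al. (2023, Theorem 5.1). They also take $\mu_0$ and $\mu_{d-1}$ to be simple and, in their appendix, $\lambda_{n-1}$. Estimate (6) holds for all multiplicities. Our proof produces the smallest possible $\delta$, and Appendix B.2 recovers the explicit value that they report.

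**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, for almost every input, $\mathbf F(m\tau)/\|\mathbf F(m\tau)\|$ converges to a signal $\mathbf F_\infty$ with $\boldsymbol\Delta\mathbf F_\infty=\lambda_*\mathbf F_\infty$. The dynamics is then HFD under (High) and LFD under (Low).*

### 5.2 The role of the step size

Under (High), condition (5) reads $\tau|\mu_0|(2-\lambda_{n-1})<2$. Thus (High) and (5) together are exactly the original hypothesis

$$\frac{\mu_{d-1}}{\lambda_{n-1}-1}<|\mu_0|<\frac{2}{\tau(2-\lambda_{n-1})}, \tag{9}$$

where the upper bound is void if $\lambda_{n-1}=2$.

For (8), the original statement lists only (Low). If the upper bound in (9) is meant to remain in force, then (5) follows from $\rho\ge b|\mu_0|$, and Theorem 5.1 applies.

With no restriction on the step size, (8) is false. Take a triangle, for which $b=1/2$, with $\tau=1$ and $\mathbf W=\operatorname{diag}(-7,4)$. Then (Low) holds and $\gamma=5$, but each layer multiplies the input $\boldsymbol\phi_0\boldsymbol\psi_0^\top$ by $-6$. The same obstruction appears whenever (5) fails.

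**Proposition 5.3.** *Assume (High) or (Low). If (5) fails, then $\gamma^{-m}\mathbf F(m\tau)$ has no limit for almost every input. Under (Low), the dynamics is nevertheless LFD for every $\tau>0$ and almost every input.*

Theorem 5.1 therefore covers every choice of parameters for which the original expansions are true. The qualitative over-smoothing conclusion needs no restriction on the step size.

## 6 Extending the analysis to continuous time

The space $\mathcal M$ and the rate $\rho$ do not depend on $\tau$. Applying Theorem 5.1 with one small step size therefore also gives the time-continuous result of Di Giovanni et al. (2023, Theorems 4.3 and B.3).

**Theorem 6.1.** *Assume (High) or (Low). There is $\epsilon>0$ such that every solution of $\dot{\mathbf F}=\mathsf A\mathbf F\mathbf W$ satisfies, for $t\ge0$,*

$$\|e^{-\rho t}\mathbf F(t)-\Pi\mathbf F(0)\|\le e^{-\epsilon t}\|\mathbf F(0)\|,$$

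$$\mathcal E^{\rm Dir}(\mathbf F(t))=e^{2\rho t}\big(\lambda_*\|\Pi\mathbf F(0)\|^2+\mathcal O(e^{-2\epsilon t})\big).$$

*For almost every input, the normalized features converge, and the flow is HFD under (High) and LFD under (Low).*

## 7 Conclusions

**Summary.** A residual graph convolution mixes two channel maps, and the Dirichlet energy gives the proportions. Testing the resulting inequality on one signal identifies the dominant term in both regimes, without solving the dynamics.

**Limitations and future work.** The contribution is the proof. The dichotomy is due to Di Giovanni et al., and its sharp step-size range also follows from Liao et al. We consider only linear layers with shared symmetric weights and, like the original theorem, exclude the tie $\mu_{d-1}=b|\mu_0|$. Since (3) holds for all signals, it may be useful for non-linear layers, where frequencies no longer decouple. We leave this open.

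## Overview of the appendix

- Appendix A proves the energy inequality, the main theorem and its corollary.
- Appendix B treats large step sizes and the value of $\delta$. It is not needed for Appendix A.
- Appendix C proves the time-continuous result.

## A Proofs of Sections 4 and 5.1

**Proof of Proposition 4.1.** Let $\mathbf U=(\mathbf I-\mathbf S)^{1/2}\mathbf F$ and $\mathbf V=\mathbf S^{1/2}\mathbf F$, so that $\|\mathbf U\|^2=1-s$ and $\|\mathbf V\|^2=s$. By (2) and Cauchy–Schwarz,

$$|\langle\mathbf F,\mathcal T\mathbf F\rangle|=|\langle\mathbf U,\mathbf U\mathbf L\rangle+\langle\mathbf V,\mathbf V\mathbf H\rangle|\le(1-s)\|\mathbf L\|_2+s\|\mathbf H\|_2.$$

If $s=0$, then $\mathbf V=\mathbf 0$ and so $\mathbf S\mathbf F=\mathbf 0$. If $s=1$, then $\mathbf U=\mathbf 0$ and so $\mathbf S\mathbf F=\mathbf F$. ∎

**Proof of Theorem 5.1.** Since $b\mu_{d-1}\le b\rho\le\rho$, we have

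$$\operatorname{spec}\mathbf L\subset[1+\tau\mu_0,\ 1+\tau\mu_{d-1}],\qquad\operatorname{spec}\mathbf H\subset[1-\tau\rho,\ 1+\tau b|\mu_0|]. \tag{10}$$

By (4) and (5), both intervals lie in $(-\gamma,\gamma]$. The first misses $\gamma$ under (High), and the second misses $\gamma$ under (Low).

The map $\mathcal T$ is multiplication by $\gamma$ on $\mathcal M$. Being self-adjoint, it preserves $\mathcal M^\perp$. Let $\delta\gamma$ be its norm on $\mathcal M^\perp$. Then (6) holds, and it remains to show that $\delta<1$.

Otherwise, some unit signal $\mathbf F\in\mathcal M^\perp$ satisfies $\mathcal T\mathbf F=g\mathbf F$ with $|g|\ge\gamma$. Proposition 4.1 gives

$$\gamma\le(1-s)\|\mathbf L\|_2+s\|\mathbf H\|_2.$$

This forces $s=1$ under (High) and $s=0$ under (Low). In either case $\boldsymbol\Delta\mathbf F=\lambda_*\mathbf F$, so

$$g\mathbf F=\mathcal T\mathbf F=\mathbf F\big(\mathbf I+\tau(1-\lambda_*)\mathbf W\big).$$

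Thus $g$ is an eigenvalue of $\mathbf H$ or of $\mathbf L$, and (10) leaves only $g=\gamma=1+\tau(1-\lambda_*)\mu_*$. As $\lambda_*\ne1$, the last display now says that $\mathbf F\mathbf W=\mu_*\mathbf F$. Hence $\mathbf F\in\mathcal M\cap\mathcal M^\perp$, a contradiction.

For simple $\lambda_*$ and $\mu_*$, the space $\mathcal M$ is spanned by $\boldsymbol\phi_{n-1}\boldsymbol\psi_0^\top$ under (High) and by $\boldsymbol\phi_0\boldsymbol\psi_{d-1}^\top$ under (Low). Taking the $i$-th row in (6) gives (7) and (8). ∎

**Proof of Corollary 5.2.** Inputs with $\Pi\mathbf F(0)=\mathbf 0$ form a proper subspace, which has measure zero. For all other inputs, (6) gives convergence to $\mathbf F_\infty=\Pi\mathbf F(0)/\|\Pi\mathbf F(0)\|\in\mathcal M$. By continuity, the normalized energy tends to $\mathcal E^{\rm Dir}(\mathbf F_\infty)=\lambda_*$. ∎

## B Additional details of Section 5

### B.1 Large step sizes

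**Proof of Proposition 5.3.** The unit signal $\mathbf X_r=\boldsymbol\phi_0\boldsymbol\psi_r^\top$ satisfies $\mathcal T\mathbf X_r=(1+\tau\mu_r)\mathbf X_r$. By self-adjointness,

$$\langle\mathbf X_r,\mathbf F(m\tau)\rangle=(1+\tau\mu_r)^m\langle\mathbf X_r,\mathbf F(0)\rangle. \tag{11}$$

Almost every input has $\langle\mathbf X_r,\mathbf F(0)\rangle\ne0$ for all $r$, and we fix such an input. If (5) fails, then $(1+\tau\mu_0)/\gamma\le-1$. The first claim follows from (11) with $r=0$.

Now assume (Low), with any $\tau>0$. The inclusions (10) do not use (5), and $\gamma$ is an eigenvalue of $\mathbf L$. Hence $\|\mathbf H\|_2<\gamma\le\|\mathbf L\|_2$.

The map $\mathcal T$ preserves $\mathcal K=\{\mathbf F:\boldsymbol\Delta\mathbf F=\mathbf 0\}$, and therefore $\mathcal K^\perp$. Unit eigenvectors in $\mathcal K^\perp$ have $s>0$, so by (3) the norm $\kappa$ of $\mathcal T$ on $\mathcal K^\perp$ is smaller than $\|\mathbf L\|_2$. The component in $\mathcal K$ does not contribute to the energy, so

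$$\mathcal E^{\rm Dir}(\mathbf F(m\tau))\le\lambda_{n-1}\kappa^{2m}\|\mathbf F(0)\|^2.$$

Choosing $r$ in (11) with $|1+\tau\mu_r|=\|\mathbf L\|_2$ gives $\|\mathbf F(m\tau)\|\ge c\|\mathbf L\|_2^m$ for some $c>0$. The normalized energy thus tends to zero. ∎

### B.2 The convergence rate

The $\delta$ of Appendix A cannot be lowered. An eigenvector of $\mathcal T$ in $\mathcal M^\perp$ whose eigenvalue has modulus $\delta\gamma$ gives equality in (6) for all $m$.

Di Giovanni et al. report an explicit constant under (High), which we recover as follows. Let $\lambda'$ be the largest frequency below $\lambda_{n-1}$, and let $\mu'$ be the smallest eigenvalue of $\mathbf W$ above $\mu_0$. The space $\mathcal M^\perp$ is the orthogonal sum of two invariant subspaces.

- The first consists of signals whose rows are orthogonal to the $\mu_0$-eigenspace. We apply (3) with $\mathbf W$ restricted to the orthogonal complement of that eigenspace. This bounds the norm of $\mathcal T$ by the maximum of $|1+\tau\mu|$ and $|1-\tau b\mu|$ over $\mu\in[\mu',\mu_{d-1}]$.
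- The second consists of signals with $\mathbf F\mathbf W=\mu_0\mathbf F$ whose columns are orthogonal to the $\lambda_{n-1}$-eigenspace. Here $\mathcal T$ is left multiplication by $\mathbf I+\tau\mu_0\mathsf A$, with eigenvalues in $[1-\tau|\mu_0|,\ 1+\tau|\mu_0|(\lambda'-1)]$.

If $1-\tau b\mu<0$, then $\mu>0$ and $|1-\tau b\mu|\le1+\tau\mu$. Therefore

$$\delta\gamma\le1+\tau\max\Big\{\mu_{d-1},\ -b\mu',\ |\mu_0|(\lambda'-1),\ |\mu_0|-\tfrac2\tau\Big\}. \tag{12}$$

If $\mathbf W=\mu_0\mathbf I$, the first subspace is zero and the term $-b\mu'$ is omitted. The maximum in (12) is their constant $\delta_{\rm HFD}$.

## C Proof of Section 6

**Proof of Theorem 6.1.** Fix $\tau>0$ with $\tau|\mu_0|<1$, so that (5) holds. Take $\delta$ from Appendix A and set $\epsilon=(1-\delta)\gamma/\tau>0$. For $\mathbf R\in\mathcal M^\perp$, the bound $\langle\mathbf R,\mathcal T\mathbf R\rangle\le\delta\gamma\|\mathbf R\|^2$ reads

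$$\langle\mathbf R,\mathsf A\mathbf R\mathbf W\rangle\le(\rho-\epsilon)\|\mathbf R\|^2.$$

The remainder $\mathbf R(t)=\mathbf F(t)-e^{\rho t}\Pi\mathbf F(0)$ solves the same differential equation as $\mathbf F$ and stays in $\mathcal M^\perp$. Hence $\frac{d}{dt}\|\mathbf R\|^2\le2(\rho-\epsilon)\|\mathbf R\|^2$, and integrating gives the first estimate.

Since $\boldsymbol\Delta\Pi\mathbf F(0)=\lambda_*\Pi\mathbf F(0)$ is orthogonal to $\mathbf R(t)$, we have

$$\mathcal E^{\rm Dir}(\mathbf F(t))=\lambda_*e^{2\rho t}\|\Pi\mathbf F(0)\|^2+\mathcal E^{\rm Dir}(\mathbf R(t)).$$

Together with $0\le\mathcal E^{\rm Dir}(\mathbf R)\le\lambda_{n-1}\|\mathbf R\|^2$, this gives the second estimate. The last claim follows as in Corollary 5.2. ∎

Under (High), this choice of $\tau$ makes the last term in (12) smaller than the first. So $\epsilon\ge\rho-\max\{\mu_{d-1},\,-b\mu',\,|\mu_0|(\lambda'-1)\}$, which is the rate $\epsilon_{\rm HFD}$ of Di Giovanni et al.
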